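# Nested Softmax at Long Context: A Log-Log-N Law for Retrieval and Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

One softmax can retrieve a matching key among $N$, and abstain when there is none, only if the match leads the other keys by about $\log N$. A maximum needs no such lead. We ask what is gained by feeding softmax averages into further softmax averages. We answer for *nested heads*: finite compositions of abstaining softmax rows, with any fixed masks and position biases, that average the keys along with the values and never amplify or recompute them. For fixed target weights, the least lead that keeps both abilities at depth $L$ is $(1+o(1))\big((\log N)/L+\log\log N\big)$, uniformly in $L$. Nesting therefore turns $\log N$ into $\log\log N$, and no amount of nesting goes further. With lead $\Delta$, no nested head holds abstention $a$ and match weight $w$ beyond $(1-a)\exp\int_{w\Delta}^{\Delta}e^x\,dx/x$ keys. When $w\Delta\ge1$ this ceiling is attained up to rounding and a factor $e^\gamma\approx1.78$. At each fixed depth we find the longest context exactly, for $a>0$ and all large $\Delta$. With independent Gaussian background scores, nonnegative logit multipliers and a match that exceeds their typical maximum by a fixed factor, the threshold is again $\log\log N$, so the logit scale can fall as the context grows. All results concern attention weights.

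## 1 Introduction

A softmax row sets one key against all the others at once. Bruce (2026) showed that this costs two abilities together. *Retrieval* puts the weight on a matching key. *Abstention* puts it on a null, an option with zero value, when no key matches. Suppose the match leads the other keys, the background, by $\Delta$. Then one row keeps both abilities only up to a length of order $e^{\Delta}$, however its null is chosen. That paper calls this a law of sums, and contrasts it with heads that read the largest score and have no such limit.

A maximum, however, is a composition of two-way comparisons, and a two-way softmax is a sum. Likewise, the same paper reads an abstaining head as a killed Markov chain, while its law concerns a single step of that chain. So we ask: *can sums of sums escape the law?* We let each softmax row pass its averaged key and averaged value to further rows, and we allow any finite arrangement of rows.

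The simplest arrangement already breaks the $\log N$ barrier. In a knockout tournament the match meets about $\log_2N$ opponents. Each opponent is an average of background keys, so it scores no higher than one background key, and it takes a share of about $e^{-\Delta}$. A lead of order $\log\log N$ is then enough.

One might hope to repeat the trick. A general arrangement can copy a key many times, compare the copies with one another, and insert nulls anywhere. Our main result is that none of this removes another logarithm. Write $a$ and $w$ for the target weights on the null and on the match, and put

$$I=\int_{w\Delta}^{\Delta}\frac{e^x}{x}\,dx .$$

Every nested head that meets both targets, whatever its size and depth, satisfies $N\le(1-a)e^{I}$. For $w\Delta\ge1$ some nested head meets them at every $N\le e^{-\gamma}(1-a)e^{I}$, where $\gamma$ is Euler's constant (Theorem 3). Since $I\sim e^\Delta/\Delta$, the longest context is doubly exponential in the lead, and we determine it within a factor of two, apart from rounding.

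| Head | Longest context, $\Delta=6$ | Longest context, $\Delta=10$ |
|---|---|---|
| One softmax row with a null | $4$ | $244$ |
| Knockout tournament with a null | at least $2^{22}$ | at least $2^{1445}$ |
| Best nested head | between $3\times10^{12}$ and $7\times10^{12}$ | between $10^{630}$ and $10^{631}$ |

Table 1: Nesting exponentiates the longest context once. Both targets are $0.9$. The entries evaluate Theorem 5, Proposition 4 and Theorem 3, with $I\approx31.8$ and $I\approx1454.4$. They are not measurements.

**Contributions.**

- **The ceiling** (Sections 4.1 and 4.2). *Proved; the bound for every nested head, the constructions for $w\Delta\ge1$.* One inequality survives every composition of softmax rows. A head that leaves out one key at a time nearly attains it.
- **The law at each depth** (Section 4.3). *Proved; exact at fixed depth for $a>0$ and large leads.* A maximization in $L-1$ real variables gives the longest context at depth $L$. Depth one is the known law.
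- **Random backgrounds** (Section 5). *Proved; independent Gaussian scores, nonnegative multipliers, and a match above the background's typical maximum by a fixed factor.* The critical lead is $(1+o(1))\log\log N$.
- **Amplification** (Section 6). *Proved; fixed gains and scores at most $\Delta$.* A total gain $G$ permits at most $(G/w)^{e^\Delta}$ keys.

**What is not new.** The pairing of retrieval with abstention, the killed-chain reading and the case of one row are due to Bruce (2026). The soft tournament, with scores averaged along with the vectors, is due to Pietruszka et al. (2021). Comparing two means through an inequality in two variables is classical (Daróczy & Losonczi, 1970). To our knowledge, the new parts are the particular comparison in Lemma 1, the bounds over all compositions, and the constructions and analyses that match them.

## 2 Related work

**Dilution in one row.** Bounded logits disperse as the context grows (Veličković et al., 2025; Nakanishi, 2025), and scaling them by $\log N$ restores sharpness (Chiang & Cholak, 2022). The critical scale depends on the scores. It is of order $\log N$ for equicorrelated tokens (Chen et al., 2026) and $\sqrt{\log N}$ for Gaussian logits (Giorlandino & Goldt, 2026), and Hayase & Karakida (2026) derive it from the number of competitors within each gap of the best. These results concern rows that see the whole context. We optimize over all ways of dividing the comparison among rows.

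**Groups, trees and maxima.** Hierarchical attention pools words into sentences and sentences into documents (Yang et al., 2016). Pietruszka et al. (2021) select the top entries by rounds of pairwise softmax, with a sort to choose the pairs, and evaluate the approximation empirically. Differentiable sorting networks compose similar soft comparisons (Petersen et al., 2021). Park (2026) proves sharp retrieval thresholds when correlated distractors are averaged within supplied groups, with a fixed number of levels and the match in a group of its own. Here the arrangement does not know where the match is, and its depth is unrestricted. Mohsenvand (2026) avoids dilution by reading at zero temperature. Theorem 3 shows that nested averages at a fixed temperature cannot imitate such a read at every length.

**Means.** A row's averaged score is the Boltzmann mean, which can be expansive (Asadi & Littman, 2017) and is neither associative nor monotone. Blockwise softmax avoids these difficulties by carrying each block's normalizer (Milakov & Gimelshein, 2018), but then it reproduces one flat row and inherits its law. The averaged score equals the log-sum-exp minus the row's entropy. Removing the entropy is what lets a large block of background keys count as one.

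## 3 The class: a killed chain that averages its own scores

A *nested head* on $N$ slots is a finite directed acyclic graph with a root. Its terminal nodes are the slots $1,\dots,N$ and a null $\varnothing$. Every other node $v$ is a *row*. A row has a *prior* $\pi_v$, a fixed probability vector on its children, which records its mask, its position biases and its null logit. It also has a *multiplier* $\lambda_v\in[-1,1]$, which may depend on the input in any way. The *depth* is the number of edges on the longest path from the root.

Given scores $s_1,\dots,s_N$, put $y_j=s_j$ and $y_\varnothing=0$. Each row computes

$$P_{vu}=\frac{\pi_{vu}e^{\lambda_vy_u}}{\sum_{u'}\pi_{vu'}e^{\lambda_vy_{u'}}},\qquad y_v=\sum_uP_{vu}\,y_u. \tag{1}$$

Scores are linear in keys, so $y_v$ is the score of the row's averaged key. The matrix $P$ is a Markov chain killed at the null. Let $W_j$ and $W_\varnothing$ be the probabilities that it ends at slot $j$ and at the null when started from the root. The head returns the values weighted by $W_j$, and

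$$y_{\rm root}=\sum_jW_js_j. \tag{2}$$

Write $q_v(j)$ for the probability that the *prior chain*, with transitions $\pi$ and started at $v$, ends at $j$. We abbreviate $q_{\rm root}(j)$ to $q_j$.

**The two sides.** Fix $\Delta>0$, $a\in[0,1)$ and $w\in(0,1)$, and measure scores from the top of the background. An *absent* input has every $s_j\le0$. A *present* input has one slot $k$ with $s_k\ge\Delta$ and all other scores at most zero. A head *keeps both sides* if $W_\varnothing\ge a$ on every absent input and $W_k\ge w$ on every present input, wherever the match lies. The upper bounds in Section 4 use only the $N+1$ *flat* inputs, whose background scores are zero and whose match, if any, scores exactly $\Delta$.

**What the class contains.** Convex residual connections, fixed averages of heads and fixed output gates are rows with multiplier zero. Consider a stack of attention layers built from these, with identity value maps and any fixed masks, additive position biases and sink logits. If the background tokens are zero, every state is a fraction of the matching token. Any query and linear key map then score it in proportion to that fraction. So on flat inputs the stack is a nested head, provided $\Delta$ bounds the absolute score that a query can give the undiluted match. The weights $W_j$ are its attention rollout (Abnar & Zuidema, 2020). Sorting networks with plain logistic comparators are nested heads too, with multipliers $\pm1$.

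## 4 The log-log-N law

### 4.1 One inequality survives every composition

For $y>0$ define

$$\Phi(y)=\exp\int_1^y\frac{e^x}{x}\,dx,$$

and put $\Phi(0)=0$. The function $\Phi$ is increasing, and $e^I=\Phi(\Delta)/\Phi(w\Delta)$. Bounding $e^x$ between $1$ and $e^y$ gives

$$\frac ym\le\frac{\Phi(y)}{\Phi(m)}\le\Big(\frac ym\Big)^{e^y}\qquad(0<m\le y). \tag{3}$$

For real $y$ and $m>0$ define

$$R(y,m)=1+\frac{(y-m)e^y}{m}.$$

This is the dilution that lowers a score from $y$ to $m$. Indeed, suppose a row with multiplier one gives prior $1/\rho$ to children of score $y>0$ and the rest to children of score zero. Its score is $m$ exactly when $\rho=R(y,m)$.

**Lemma 1 (Tangent inequality).** *For $y>0$, the function $m\mapsto\Phi(m)R(y,m)$ increases on $(0,y]$ and decreases on $[y,\infty)$. For all $y\ge0$ and $m>0$,*

$$\Phi(m)R(y,m)\le\Phi(y).$$

*Proof.* Let $\psi(x)=(1-e^{-x})/x=\int_0^1e^{-rx}\,dr$, a decreasing function. For $y>0$,

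$$\frac{\partial}{\partial m}\big[\Phi(m)R(y,m)\big]=\frac{\Phi(m)}{m^2}\big[me^m+(y-m)e^{y+m}-ye^y\big]=\frac{y\,\Phi(m)e^{y+m}}{m}\big[\psi(m)-\psi(y)\big].$$

The derivative has the sign of $y-m$, and the value at $m=y$ is $\Phi(y)$. For $y=0$ both sides of the inequality vanish. □

The mean in (1) is non-decreasing in $\lambda_v$, because its derivative is a variance. So $y_v$ is at most the mean at multiplier one, that is, $\sum_u\pi_{vu}(y_u-y_v)e^{y_u}\ge0$. Equivalently,

$$\sum_u\pi_{vu}R(y_u,y_v)\ge1\qquad\text{whenever }y_v>0. \tag{4}$$

This holds for children's scores of any sign.

**Proposition 2 (One bound for every nesting).** *If all scores are nonnegative, every nested head satisfies*

$$\Phi(y_{\rm root})\le\sum_jq_j\,\Phi(s_j).$$

*Proof.* Multiply (4) by $\Phi(y_v)$ and apply Lemma 1 to each child. This gives $\Phi(y_v)\le\sum_u\pi_{vu}\Phi(y_u)$, which also holds when $y_v=0$. Apply it repeatedly from the root to the terminals. □

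The right side depends on the graph only through the probabilities $q_j$. However the rows are arranged, they are bounded by one flat sum with the kernel $\Phi$ in place of the exponential.

### 4.2 The ceiling, and two heads that approach it

**Theorem 3 (Ceiling at unlimited depth).** *If a nested head on $N$ slots keeps both sides, then*

$$N\le(1-a)\,e^{I}.$$

*Conversely, if $w\Delta\ge1$ and $N\le e^{-\gamma}(1-a)e^{I}$, some nested head with all multipliers equal to one keeps both sides.*

*Proof of the bound.* On the flat input with its match at $k$, (2) gives $y_{\rm root}=W_k\Delta\ge w\Delta$. Proposition 2 then gives $\Phi(w\Delta)\le q_k\Phi(\Delta)$, so $q_k\ge e^{-I}$. On the flat absent input every score is zero, so $P=\pi$ and $\sum_kq_k=1-W_\varnothing\le1-a$. Sum over $k$. □

The head for the converse has a row for every set of two or more slots. Each row reads the subsets obtained by leaving out one slot. A dilution $\rho$ uses up at most $\rho-1$ of the integral $I$, so growing the set from one slot to $N$ uses at most $1+\frac12+\dots+\frac1{N-1}<\log N+\gamma$. Many weak nulls then supply the abstention. Appendix A has this proof and the remaining ones.

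That head is exponentially large, but a small one does nearly as well. The *tournament* is a balanced binary tree on the slots with priors $\frac12$. It is followed by one row that gives prior $a$ to the null and $1-a$ to the top of the tree. All multipliers are one.

**Proposition 4 (Tournament).** *If $w\Delta\ge1$ and $\lceil\log_2N\rceil+a/(1-a)\le I$, the tournament keeps both sides.*

The tournament consists of $N$ two-way softmaxes, and neither its multipliers nor its null depend on the length.

### 4.3 The exact law at each depth

For $L\ge1$ and $0<m\le\Delta$, let

$$K_L(m)=\max_{\Delta=t_0\ge t_1\ge\dots\ge t_L=m}\ \prod_{l=1}^LR(t_{l-1},t_l).$$

This is the greatest total dilution that lowers the match's score to $m$ in $L$ steps, if at each step it meets only background. A general head can also mix copies of the match that have been diluted by different amounts. The next theorem shows that this never improves the bound.

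**Theorem 5 (Exact simultaneous budget at depth $L$).** *If a nested head of depth at most $L$ keeps both sides, then*

$$N\le(1-a)\,K_L(w\Delta).$$

*For fixed $L$, $w$ and $a>0$, and all sufficiently large $\Delta$, the converse holds: every such $N$ admits a head of depth at most $L$ that keeps both sides. For $L=1$ the converse needs only $w\Delta\ge1$.*

At depth one the bound is $(1-a)\big(1+e^\Delta(1-w)/w\big)$. With $\Delta=2\tau$ this is the sharp bound of Bruce (2026, Theorem 4). The extra term $1$ appears because our match replaces a background key instead of being added to the context.

Let $\Delta_*(N,L)$ be the infimum of the leads at which some nested head of depth at most $L$ keeps both sides. We allow $L=\infty$, meaning any finite depth.

**Corollary 6 (Least lead).** *Fix $a$ and $w$, and put $\ell=(\log N)/L+\log\log N$. As $N\to\infty$, uniformly in $1\le L\le\infty$,*

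$$\Delta_*(N,L)=\ell+O(\log\ell).$$

*Moreover $\Delta_*(N,\infty)=\log\log N+\log\log\log N+o(1)$, and the tournament needs at most $\log(1/\log2)+o(1)\approx0.37$ more.*

Depth divides the $\log N$ term and leaves the other untouched. The two terms meet at depth $\log N/\log\log N$, and beyond it more depth can lower the lead only by a factor of $2+o(1)$.

## 5 Random backgrounds: the logit scale can fall with length

So far the lead was measured from the largest background score. With random keys that is pessimistic, since few keys come near the largest. Let $X_1,\dots,X_N$ be independent standard Gaussians, and let the absent input be $s_j=\beta X_j$. The present input replaces the score of an independent, uniformly random slot by

$$\Delta=\beta\,c\sqrt{2\log N},\qquad c>1\text{ fixed}.$$

The match thus exceeds the background's typical maximum by the factor $c$. The null still passes on the score zero, which is now the background's mean. Graphs and priors do not depend on the scores.

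**Theorem 7 (Gaussian threshold).** *Fix $0<\delta<\min(1,c-1)$ and let $N\to\infty$.*

1. *If $\Delta=(1+\delta)\log\log N$, give the tournament's last row the prior odds $e^{\Delta/2}$ in favour of the null. Then its abstention on the absent input and its match weight on the present input both tend to one in probability.*
2. *If $0<\Delta\le(1-\delta)\log\log N$, then for every sequence of nested heads with multipliers in $[0,1]$, the match weight is below one half with probability tending to one.*

A single row with a uniform prior on the slots needs $\Delta\ge\log N-O(1)$, since about half the background scores are positive. Its scale $\beta$ must therefore grow like $\sqrt{\log N}$. The tournament succeeds with $\beta$ of order $\log\log N/\sqrt{\log N}$, which tends to zero. The reason is that the strongest background key is given a lead below $\log\log N$, so the ceiling applies to it and it is averaged away. Only the match clears the threshold.

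## 6 What the ceiling depends on

**A flat background is not essential.** Suppose the background scores, and the score the null passes on, lie anywhere in $[0,b]$ with $b<w\Delta$, and the match scores $\Delta$. The proof of Proposition 2 gives $\Phi(w\Delta)\le q_k\Phi(\Delta)+\Phi(b)$ whenever $W_k\ge w$. Retrieval at every slot then forces $N\le\Phi(\Delta)/\big(\Phi(w\Delta)-\Phi(b)\big)$.

**Restricted rows are essential.** Suppose every row that reads a slot gives all $N$ slots equal prior. On a flat present input, a step that lands on a slot then lands on the match with probability at most $e^\Delta/(e^\Delta+N-1)$. The $\log N$ law holds at every depth.

**Amplification trades against the lead.** Let row $v$ multiply its output by a fixed gain $g_v\ge1$, so that $y_v=g_v\sum_uP_{vu}y_u$. Let $G$ be the largest product of gains along a path. On a flat present input, the match's coefficient in the output is $y_{\rm root}/\Delta$.

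**Proposition 8 (Gain).** *If on every flat present input all scores are at most $\Delta$ and $y_{\rm root}\ge w\Delta$, then*

$$N\le(G/w)^{e^\Delta},\qquad\text{that is,}\qquad\Delta\ge\log\log N-\log\log(G/w).$$

The bound has the right form. On $N=2^D$ slots, a binary tree with gain $1+e^{-\Delta}$ in each row returns the flat match to the score $\Delta$ after every round, and it has $G^{e^\Delta}\le N^{1/\log2}$. A total gain polynomial in $\log N$ leaves the leading term $\log\log N$ in place, and a constant lead requires a gain that is a power of $N$.

## 7 Recommendations and limits

**Consider dividing a row before sharpening it.** The tournament adds $O(N)$ scalar operations per query to the scores and the weighted sum that a flat row already computes. Its lead is within an additive constant of the best possible for any nested head.

**Do not expect more from averaging alone.** At a fixed lead, every nested head fails beyond the length in Theorem 3. Working at all lengths requires an operation outside the class, such as a maximum.

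**Limits.** The theorems bound weights and do not bound the accuracy of a decoder. They assume that a row scores all its children by one linear function of their averaged keys. They therefore do not cover rotary positions, keys recomputed by feed-forward blocks, or normalization layers, whose gains depend on the input. The heads that attain Theorems 3 and 5 are too large to use. The factor $e^\gamma$ in Theorem 3 remains open, as does the exact longest context at a finite depth and a small lead. We trained no models.

## Use of AI tools

The results and the text were produced by an AI system. The proofs have not been checked by a proof assistant.

## A Proofs

### A.1 The constructions (Section 4.2)

For $\rho\ge1$ and $y>0$ put $T_\rho(y)=ye^y/(e^y+\rho-1)$. This is the unique $m\in(0,y]$ with $R(y,m)=\rho$.

**Lemma 9 (Cost of dilution).** *Let $w\Delta\ge1$ and $\rho_1,\dots,\rho_L\ge1$. Put $t_0=\Delta$ and $t_l=T_{\rho_l}(t_{l-1})$.*

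*(a) If $\sum_l(\rho_l-1)\le I$, then $t_L\ge w\Delta$.*

*(b) Take a head with all multipliers one, and a slot $k$. Suppose the nodes that can reach $k$ form levels $0,\dots,L$, with $k$ alone at level $0$ and the root at level $L$. Suppose each row at level $l$ gives total prior $1/\rho_l$ to level $l-1$ and the rest to nodes that cannot reach $k$. If $t_L\ge w\Delta$, then $W_k\ge w$ on every present input with its match at $k$.*

*Proof.* (a) Each step satisfies

$$\int_{t_l}^{t_{l-1}}\frac{e^x}{x}\,dx\le\frac{(t_{l-1}-t_l)e^{t_{l-1}}}{t_l}=\rho_l-1.$$

Summing gives $\int_{t_L}^\Delta e^x\,dx/x\le I$, so $t_L\ge w\Delta$.

(b) Put $r_0=s_k\ge\Delta$ and $r_l=T_{\rho_l}(r_{l-1})$. The ratio $T_\rho(y)/y$ is non-decreasing in $y$, so induction gives $r_l/s_k\ge t_l/\Delta\ge w$. In particular $r_l\ge1$.

We show by induction that every node at level $l$ scores at least $r_l$. Let $v$ be a row at that level, and put $m=r_l$ and $f(x)=(x-m)e^x$. The function $f$ decreases on $(-\infty,m-1]$, which contains $(-\infty,0]$, and increases afterwards. Children at level $l-1$ score at least $r_{l-1}\ge m$. The other children cannot reach $k$, so they score at most zero. Hence

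$$\sum_u\pi_{vu}f(y_u)\ge\frac{f(r_{l-1})}{\rho_l}+\Big(1-\frac1{\rho_l}\Big)f(0)=\frac{m(\rho_l-1)}{\rho_l}-\Big(1-\frac1{\rho_l}\Big)m=0,$$

which says $y_v\ge m$. Finally (2) gives $W_ks_k\ge y_{\rm root}\ge r_L\ge ws_k$. □

**Subset heads.** Choose integers $1=n_0\le n_1\le\dots\le n_L=N$ and reals $\rho_l\ge n_l/n_{l-1}$. Level $l$ has one node for each set of $n_l$ slots, and level $0$ consists of the slots. A row at level $l$ gives the null the prior

$$\alpha_l=1-\frac{n_l}{n_{l-1}\rho_l},$$

and divides the rest evenly among its subsets at level $l-1$. All multipliers are one.

If a row's set contains $k$, so does a fraction $n_{l-1}/n_l$ of those subsets. Their total prior is $1/\rho_l$, so the head has the form required in Lemma 9(b) for every $k$. On an absent input all scores are at most zero, so a row at level $l$ gives the null weight at least $\alpha_l$. The chain therefore survives with probability at most $\prod_l(1-\alpha_l)=N/\prod_l\rho_l$. For $w\Delta\ge1$, a subset head thus keeps both sides whenever

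$$t_L\ge w\Delta\qquad\text{and}\qquad N\le(1-a)\prod_l\rho_l. \tag{5}$$

*Proof of the converse in Theorem 3.* For $l=1,\dots,N-1$ take $n_l=l+1$ and $\rho_l=1+1/l$. Add $J$ further levels with $n_l=N$ and $\rho_l=(1-a)^{-1/J}$. Then $\prod_l\rho_l=N/(1-a)$, and

$$\sum_l(\rho_l-1)=\sum_{l=1}^{N-1}\frac1l+J\big((1-a)^{-1/J}-1\big).$$

The first term is strictly below $\log N+\gamma$, and the second tends to $-\log(1-a)$ as $J\to\infty$. By hypothesis $\log N+\gamma-\log(1-a)\le I$. So for large $J$ the sum is at most $I$, and Lemma 9(a) gives (5). □

*Proof of Proposition 4.* The nodes that can reach a given slot form a path. It has at most $\lceil\log_2N\rceil$ rows with $\rho=2$, and one with $\rho=1/(1-a)$. Lemma 9 gives retrieval. On an absent input the top of the tree scores at most zero, so the last row gives the null weight at least $a$. □

### A.2 The law at each depth (Section 4.3)

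*Proof of the bound in Theorem 5.* Put $K_0(\Delta)=1$. Since $R(y,y)=1$, $K_L(m)$ is non-decreasing in $L$. Since $R(y,m)$ decreases in $m$ for $y>0$, $K_L(m)$ is non-increasing in $m$. We first show that

$$K_{L-1}(y)\,R(y,m)\le K_L(m)\qquad\text{for all }y,m\in(0,\Delta], \tag{6}$$

where $y=\Delta$ if $L=1$. For $y\ge m$, append $m$ to a sequence that attains $K_{L-1}(y)$.

For $y<m$, define $h(t,t')=\Phi(t')R(t,t')/\Phi(t)$ on $0<t'\le t$. By Lemma 1, $h$ lies in $(0,1]$, increases in $t'$, and equals one at $t'=t$. A sequence $(t_l)$ that attains $K_{L-1}(y)$ satisfies

$$K_{L-1}(y)\,\Phi(y)=\Phi(\Delta)\prod_lh(t_{l-1},t_l).$$

Replace each $t_l$ by $\max(t_l,m)$. Factors above $m$ are unchanged, the factor that crosses $m$ does not decrease, and later factors become one. The new sequence ends at $m$, so $K_{L-1}(y)\Phi(y)\le K_{L-1}(m)\Phi(m)$. Lemma 1 now gives

$$K_{L-1}(y)R(y,m)\le K_{L-1}(y)\frac{\Phi(y)}{\Phi(m)}\le K_{L-1}(m)\le K_L(m),$$

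which proves (6).

Now take the flat input with its match at $k$. All scores lie in $[0,\Delta]$. We claim that a node $v$ with $y_v>0$, all of whose paths to a terminal have at most $L$ edges, satisfies

$$K_L(y_v)\,q_v(k)\ge1.$$

The only such terminal is $k$, where equality holds. For a row, use induction on $L$. A child with $y_u=0$ has $R(y_u,y_v)=0$. A child with $y_u>0$ satisfies, by (6) and the induction hypothesis,

$$R(y_u,y_v)\le\frac{K_L(y_v)}{K_{L-1}(y_u)}\le K_L(y_v)\,q_u(k).$$

Averaging under $\pi_v$ and using (4) proves the claim.

At the root, $y_{\rm root}\ge w\Delta$ gives $q_k\ge1/K_L(w\Delta)$. The flat absent input gives $\sum_kq_k\le1-a$, and the bound follows. □

*Proof of the converse in Theorem 5.* Take a sequence $(t_l)$ that attains $K=K_L(w\Delta)$, and put $\rho_l=R(t_{l-1},t_l)$. Both conditions in (5) hold for $N\le(1-a)K$. It remains to find integer sizes with $n_l/n_{l-1}\le\rho_l$. For $L=1$, take $n_1=N\le\rho_1$.

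In general put $n'_0=1$ and $n'_l=\lfloor\rho_ln'_{l-1}\rfloor$, a non-decreasing sequence. The $l$-th rounding lowers $n'_l/(\rho_1\cdots\rho_l)$ by at most $1/(\rho_1\cdots\rho_l)\le1/\rho_1$. Hence $n'_L\ge(1-L/\rho_1)K$. If $\rho_1\ge L/a$, then $n'_L\ge N$, and the sizes $n_l=\min(n'_l,N)$ work.

Finally we show that $\rho_1\to\infty$ with $\Delta$. Once $\Delta-1\ge w\Delta$, the sequence $\Delta-l/L$ gives

$$K\ge K_L(\Delta-1)\ge\Big(\frac{e^{\Delta-1}}{L\Delta}\Big)^L.$$

Every $\rho_l$ is at most $1+(1/w-1)e^\Delta\le e^\Delta/w$. So $\rho_1\ge e^\Delta w^{L-1}/(eL\Delta)^L$, which tends to infinity. □

*Proof of Corollary 6.* Put $x=(\log N)/L$. Each factor of $K_L(w\Delta)$ is at most $1+e^\Delta(t_{l-1}-t_l)/(w\Delta)$. Theorem 5 and the inequality of arithmetic and geometric means give

$$N\le\Big(1+\frac{e^\Delta(1-w)}{wL}\Big)^L.$$

Since $(e^x-1)/x\ge e^x/(1+x)$,

$$\frac{1-w}{w}\,e^\Delta\ge\frac{e^x-1}{x}\log N\ge\frac{e^\ell}{1+x}.$$

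The middle expression is at least $\log N$ at every finite depth, which covers $L=\infty$. Hence $\Delta_*\ge\ell-O(\log\ell)$.

For the other direction put $D=\min(L,\lceil\log N\rceil)$ and $B=\lceil N^{1/D}\rceil\le2e^{x+1}$. Take a tree on the slots with depth at most $D$, at most $B$ children per row, uniform priors and multipliers one. Add the null to the root with prior $a$, scaling the root's other priors by $1-a$. This gives abstention. Along every path,

$$\sum_l(\rho_l-1)\le\frac{DB}{1-a}=O(e^\ell).$$

For large $\Delta$ we have $I\ge e^{\Delta-1}/\Delta$, so Lemma 9 gives retrieval at some $\Delta=\ell+\log\ell+O(1)$.

For the last statements, $I=\int_w^1e^{\Delta r}\,dr/r$ increases in $\Delta$ and is asymptotic to $e^\Delta/\Delta$. For a constant $\kappa>0$, the equation $I=\kappa\log N+O(1)$ therefore gives

$$\Delta=\log\log N+\log\log\log N+\log\kappa+o(1).$$

Theorem 3 corresponds to $\kappa=1$, and Proposition 4 to $\kappa=1/\log2$. □

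### A.3 Random backgrounds (Section 5)

Lemma 1 does not extend to negative scores. The next lemma handles them by charging them to rare slots.

**Lemma 10 (Rare slots are averaged away).** *Let the multipliers lie in $[0,1]$, let $|s_j|\le M$ for all $j$, and let $0<\eta\le M$. Call a slot rare if $|s_j|>\eta$, and let $p_v$ be the probability that the prior chain from $v$ ends at a rare slot. Then*

$$p_v\le\tfrac13\,(\eta/M)^{1+\exp(M+2\eta)}\quad\text{implies}\quad y_v\le2\eta.$$

*Proof.* Put $z_v=y_v+2\eta\le M+2\eta$. A nonnegative multiplier gives $y_v\ge\sum_u\pi_{vu}y_u$, and hence $y_v\ge-\eta-Mp_v$. So $z_v<0$ implies $p_v>\eta/M$.

Put $C=(M/\eta)\,\Phi(M+2\eta)$. We claim that every node satisfies

$$\Phi\big(\max(z_v,0)\big)\le\Phi(3\eta)+Cp_v.$$

This holds at the terminals, since a rare slot has $p_v=1$ and every other terminal has $z_v\le3\eta$. It is trivial at a row with $z_v\le0$. At a row with $z_v>0$, a common shift of the scores leaves $P$ unchanged, so (4) applies to $z$ and gives

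$$\Phi(z_v)\le\sum_u\pi_{vu}\,\Phi(z_v)R(z_u,z_v).$$

If $z_u\ge0$, Lemma 1 and induction bound $\Phi(z_v)R(z_u,z_v)$ by $\Phi(3\eta)+Cp_u$. If $z_u<0$, then $R(z_u,z_v)\le1$, so the same quantity is at most $\Phi(M+2\eta)\le Cp_u$. Averaging proves the claim.

By (3) and $M+2\eta\le3M$, we have $\Phi(M+2\eta)\le\Phi(3\eta)(M/\eta)^{\exp(M+2\eta)}$. The hypothesis therefore gives $Cp_v\le\Phi(3\eta)/3$. By (3) again, $\frac43\Phi(3\eta)\le\Phi(4\eta)$. So $z_v\le4\eta$. □

*Proof of Theorem 7.* By the Gaussian tail bound, $\max_j|X_j|\le\sqrt{2\log N}$ with probability tending to one. On this event every background score has absolute value at most $\Delta/c$.

*Part 1.* Choose $0<\epsilon\le\delta/4$ with $(1+2\epsilon)(1+\delta)<c$. Put $M=\Delta/c$ and $\eta=\epsilon M$. Then $M+2\eta$ is a fixed fraction, less than one, of $\log\log N$. So the threshold in Lemma 10 is $N^{-o(1)}$.

A background slot is rare with probability at most $2N^{-\epsilon^2}$. This also bounds $\mathbb Ep_v$ for each subtree that does not contain the match. Apply Markov's inequality and Lemma 10 to the whole binary tree on the absent input, and separately to each of the at most $\lceil\log_2N\rceil$ subtrees that the match meets. By a union bound, with probability tending to one all of them score at most

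$$2\eta\le\tfrac\delta2\log\log N\le\tfrac14\Delta.$$

Put $d_0=(1+\delta/2)\log\log N-1$, which exceeds one for large $N$. While the match's node scores at least $\Delta-1$, it leads its opponent by some $d\ge d_0$. That round gives the opponent a weight of at most $e^{-d_0}$ and lowers the score by at most $de^{-d}\le d_0e^{-d_0}$. Since $\lceil\log_2N\rceil\,d_0e^{-d_0}\to0$, the score stays above $\Delta-1$ throughout, and the match's weight at the top of the tree tends to one.

In the last row, the null's log-odds are at least $\Delta/4$ on the absent input and at most $1-\Delta/2$ on the present input. Both weights therefore tend to one.

*Part 2.* Choose $\epsilon>0$ with $(1+2\epsilon)(1-\delta)<1$ and $4\epsilon<1-1/c$. Apply Lemma 10 to the present input with $M=\Delta$ and $\eta=\epsilon\Delta$. The threshold is again $N^{-o(1)}$. Counting the match as a rare slot,

$$\mathbb Ep_{\rm root}\le\frac1N+2N^{-\epsilon^2c^2}.$$

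By Markov's inequality, $y_{\rm root}\le2\epsilon\Delta$ with probability tending to one. But by (2), a match weight of at least one half would give $y_{\rm root}\ge\frac12\Delta(1-1/c)>2\epsilon\Delta$. □

### A.4 Gain (Section 6)

*Proof of Proposition 8.* Take the flat input with its match at $k$. Let $m_v=y_v/g_v$ be a row's score before amplification. Since $y_v\le\Delta$, (3) and the row inequality in the proof of Proposition 2 give

$$\Phi(y_v)\le g_v^{\,e^\Delta}\,\Phi(m_v)\le g_v^{\,e^\Delta}\sum_u\pi_{vu}\Phi(y_u).$$

Expanding along paths gives $\Phi(w\Delta)\le G^{e^\Delta}q_k\Phi(\Delta)$. By (3), $\Phi(\Delta)\le w^{-e^\Delta}\Phi(w\Delta)$. So $q_k\ge(w/G)^{e^\Delta}$ for every $k$, and $\sum_kq_k\le1$ gives the bound. □
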